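\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\newcommand{\LS}{\hat{\beta}^{LS}}
\newcommand{\pto}{\xrightarrow{p}}

\title{On the consistency of Bayesian robust regression:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of \cite{nevo2016} on regression with a number of predictors
proportional to the sample size: under a two-component normal mixture prior, Bayes estimators are
consistent in the Euclidean norm. We give a short, self-contained proof. The difference between a
posterior draw and the true vector is bounded in $\ell_1$ by the prior and in $\ell_3$ by least
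squares, and the Cauchy--Schwarz inequality then makes it small in $\ell_2$. The likelihood is never
written down. The argument needs no smoothness of the error density, and it removes a logarithmic
factor from the sparsity assumption.
\end{abstract}

\section{Introduction}
Regression with non-normal errors is traditionally handled by M-estimation, which is consistent as
long as the number of predictors $p$ is small relative to the sample size $n$ \citep{huber1973}.
Matters are different when $p/n\to\kappa\in(0,1)$. Each coefficient is still estimated with an error
of order $n^{-1/2}$, but these errors add up, and the Euclidean distance between an M-estimator and
the truth does not vanish \citep{elkaroui2013,donoho2013}.

\cite{nevo2016} proposed a Bayesian remedy. Their prior, a mixture of two normal distributions in the
manner of \cite{george1993}, makes most coefficients very small and allows a few to be larger. Their
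main theorem is that the resulting Bayes estimator is consistent in the Euclidean norm. The proof,
which is written for uncorrelated predictors, goes through the posterior mode. The log-posterior is
expanded and its curvature is controlled, the error of the mode is shown to be bounded, this bound is
improved separately on the small and on the large coefficients, and finally the Bayes estimator is
compared with the mode.

Two general methods are available for results of this kind. The first bounds the numerator and the
denominator in Bayes' formula, using tests or likelihood ratio estimates together with a lower bound
on the prior mass near the truth. For sparse regression see \cite{armagan2013}, \cite{castillo2015}
and \cite{chae2016}, whose results concern a fixed true vector under other assumptions. The second
goes back to \cite{doob1949}: if some estimator is consistent, then so is the posterior, with high
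prior probability. Versions with rates were given by \cite{ritov2014},
\citet[Theorem 3.4]{jalal2021} and \citet[Theorem 2.2.1]{ritov2025}. The underlying fact is that a
posterior draw and the truth have the same joint distribution with the data. It is also known as the
Nishimori identity \citep[see][]{barbier2019}. Closest to the present work, \cite{kumar2025} used it
to pass sparsity and a maximum norm bound on to a spike-and-slab posterior, as steps in the design of
a sampling algorithm.

In this paper we use the same fact. A direct appeal to the second method would leave us with the task
of constructing and analyzing an $\ell_2$-consistent estimator, for example by thresholding or by
penalization. Our observation is that this task can be skipped. It is enough to compare the posterior
draw with zero in $\ell_1$ and with the least squares estimator in $\ell_3$, although neither of these
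two estimators has to be $\ell_2$-consistent. The two bounds are joined by
\begin{equation*}
\Bigl(\sum_j v_j^2\Bigr)^2\le\sum_j|v_j|\;\sum_j|v_j|^3 .
\end{equation*}
Such a trade between a sparse signal and evenly spread noise is familiar from estimation over
$\ell_1$ balls \citep{donoho1994}. What remains is to compute a first moment of the prior and a third
moment of a least squares coefficient.

Section \ref{Sec:Obstacle} sets out the regression model and explains why the true vector cannot be
arbitrary. Section \ref{Sec:Bayes} describes the prior and states the theorem. An example is given in
Section \ref{Sec:Example} and some remarks in Section \ref{Sec:Discuss}. All proofs are collected in
Section \ref{Sec:Proofs}.

\section{An obstacle for all estimators when $p/n\to\kappa\in(0,1)$}
\label{Sec:Obstacle}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_k$ for the $\ell_k$ norm and $\pto$ for
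convergence in probability. The data $(X,Y)$ satisfy
\begin{equation}
\label{Eq:Model}
Y=X\beta^0+\epsilon,
\end{equation}
where $\beta^0\in\mathbb{R}^p$ is the true coefficient vector and the $n\times p$ matrix $X$ is
independent of the error vector $\epsilon$. Dependence on $n$ is left implicit. The model assumptions
are the following.
\begin{itemize}
\item[(M1)] $p/n\to\kappa\in(0,1)$.
\item[(M2)] $X$ has independent $N(0,\Sigma)$ rows, and every eigenvalue of $\Sigma=\Sigma_p$ is at
least $\lambda$, for a constant $\lambda>0$.
\item[(M3)] Given a parameter $\theta$, the errors are i.i.d.\ with a log-concave density
$f_\epsilon(\cdot;\theta)$. Either $\theta$ is a known constant, or it is drawn from a prior that does
not depend on $n$.
\end{itemize}
The version of (M3) in \cite{nevo2016} also asks for mean zero, and for smoothness and curvature of
$\log f_\epsilon$. We will not need these.

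These assumptions say nothing about $\beta^0$, and by themselves they do not allow consistent
estimation by any method.

\begin{proposition}
\label{Prop:Obstacle}
Assume {\rm(M1)}, let $\Sigma=I$, and let the errors be i.i.d.\ standard normal. Let $\hat\beta$ be
any sequence of estimators. If $\beta^0\sim N(0,I/p)$ independently of $(X,\epsilon)$, then
\begin{equation*}
\liminf_{n\to\infty}P\bigl(\|\hat\beta-\beta^0\|\ge\sqrt{\kappa}/2\bigr)\ge 1/2 .
\end{equation*}
The same inequality holds along some deterministic sequence with $\|\beta^0\|\le2$.
\end{proposition}

The proposition only serves to mark the scope of the theorem below, and is not used in its proof.

\section{The Bayesian Model}
\label{Sec:Bayes}
Each coefficient carries a label $t_j$, equal to $1$ if it is large and to $2$ if it is small. The
hyperparameters are the expected number $\phi$ of large coefficients and two standard deviations
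$\delta_1,\delta_2$. They may be constants, or they may have a joint prior of their own.
\begin{itemize}
\item[(P1)] Given $(\phi,\delta_1,\delta_2)$, the pairs $(t_j,\beta_j)$ are i.i.d., $t_j=1$ with
probability $\phi/p$, and $\beta_j\,|\,t_j\sim N(0,\delta_{t_j}^2)$.\footnote{The Bernoulli formula
displayed in (P1) of \cite{nevo2016} interchanges the two labels. We follow their definition of
$\phi$ and their formula for the prior mean of $\|\beta\|^2$.}
\item[(P2)] $\phi=o_p(n/\log n)$.
\item[(P3)] $\phi\delta_1^2=O_p(1)$ and $\delta_2^2=O_p(n^{-\xi})$ for a constant $\xi>1$.
\end{itemize}
The true vector $\beta^0$ is drawn from this prior, independently of $(X,\epsilon)$, and probabilities
refer to the joint distribution of parameters and data. This is how the assumptions are used by
\cite{nevo2016}, whose proof applies (P1)--(P3) to the coordinates of $\beta^0$. By Proposition
\ref{Prop:Obstacle}, the theorem would be false for an arbitrary sequence $\beta^0$, even a bounded
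one.

A Bayes estimator for a loss $L$ is a measurable function $\hat\beta^*$ of the data that minimizes the
posterior risk
\begin{equation*}
R(b)=E\bigl(L(\|b-\beta^0\|)\,\big|\,X,Y\bigr),\qquad b\in\mathbb{R}^p .
\end{equation*}
By a loss we mean a measurable function $L:[0,\infty)\to[0,\infty)$, not necessarily monotone, with
\begin{equation}
\label{Eq:Loss}
\lim_{r\to0}L(r)=L(0)=0,\qquad \inf_{r\ge\eta}L(r)>0\quad\text{for all }\eta>0 .
\end{equation}
\cite{nevo2016} state only that $L$ is bounded, but neither part of \eqref{Eq:Loss} can be omitted.
The function $L(r)=\mathbf{1}\{r>0\}$ violates only the first, and $L\equiv0$ violates only the second.
For both, every estimator is a Bayes estimator when $\delta_1,\delta_2>0$.

The first assertion below is Theorem 1 of \cite{nevo2016}. The extensions come from the same proof.

\begin{theorem}
\label{Thm:Main}
In the model \eqref{Eq:Model}, let {\rm(M1)--(M3)} and {\rm(P1)--(P3)} hold, and let $\hat\beta^*$ be a
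Bayes estimator for a bounded loss $L$. Then $\|\hat\beta^*-\beta^0\|\pto0$.

The conclusion remains true if {\rm(P2)} is relaxed to $\phi=o_p(n)$. More generally, under
{\rm(M1)--(M2)} it holds for all priors and error distributions such that
\begin{equation}
\label{Eq:Sizes}
\|\epsilon\|=O_p(\sqrt n)\qquad\text{and}\qquad\|\beta^0\|_1=o_p(\sqrt n).
\end{equation}
\end{theorem}

\section{Example}
\label{Sec:Example}
The simulation study of \cite{nevo2016} uses Laplace errors, with density
$(\theta/2)e^{-\theta|t|}$ and a fixed prior for $\theta$. The fraction $\phi/p$ has a
$Beta\bigl(30,30(3\kappa\log n-1)\bigr)$ prior and the two variances have Inverse-Gamma priors, with
\begin{equation*}
E(\phi)=\frac{n}{3\log n},\qquad E(\delta_1^2)=\frac{\log n}{n},\qquad E(\delta_2^2)=n^{-3/2}.
\end{equation*}
This model lies outside the original theorem for two reasons. The log-density of the errors is not
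smooth, and $\phi$ is of exact order $n/\log n$, so that (P2) fails. However, the Laplace density is
log-concave, and Markov's inequality gives $\phi=o_p(n)$ and (P3) with $\xi=3/2$. Theorem
\ref{Thm:Main} therefore applies.

\section{Discussion}
\label{Sec:Discuss}
The proof shows that consistency depends on the prior and on the errors only through the two size
conditions \eqref{Eq:Sizes}. Normality of the mixture components and independence of the coefficients
play no role, and no upper bound on the eigenvalues of $\Sigma$ is required. The orders in the theorem
cannot be improved. The prior in Proposition \ref{Prop:Obstacle} satisfies (P1) and (P3) with $\phi=p$
and $\delta_1^2=1/p$, and it has $\|\beta^0\|_1=O_p(\sqrt n)$. Hence $o_p$ cannot be replaced by $O_p$,
either in $\phi=o_p(n)$ or in \eqref{Eq:Sizes}.

Theorem \ref{Thm:Main} can also be read conditionally on the true vector. Choose positive
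$\eta_n\to0$ with $P(\|\hat\beta^*-\beta^0\|>\eta_n)\le\eta_n^2$. By Markov's inequality,
$P(\|\hat\beta^*-b\|>\eta_n\,|\,\beta^0=b)\le\eta_n$ for all $b$ in a set of prior probability at least
$1-\eta_n$. As with other results of Doob's type, the argument does not identify this set; see
\cite{ritov2025} on this limitation.

\section{Proofs}
\label{Sec:Proofs}
Let $\tilde\beta$ be a draw from the posterior, conditionally independent of $\beta^0$ given $(X,Y)$,
and put $\Delta=\tilde\beta-\beta^0$. The posterior is by definition the conditional distribution of
$\beta^0$ given the data, so
\begin{equation}
\label{Eq:Swap}
(X,Y,\tilde\beta)\quad\text{has the same distribution as}\quad(X,Y,\beta^0).
\end{equation}
We also use that an $O_p$ or $o_p$ bound on a conditional mean $E(W|Z)$ of a variable $W\ge0$ holds for
$W$ itself. Indeed, Markov's inequality gives $P(W>t)\le P\bigl(E(W|Z)>u\bigr)+u/t$ for all $t,u>0$.

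\subsection{Proof of Proposition \ref{Prop:Obstacle}}
The posterior is normal with covariance $A^{-1}$, where $A=X^TX+pI$. Given the data,
$\Delta\sim N(0,2A^{-1})$, so $\|\Delta\|^2$ has variance $8\tr A^{-2}\le8/p$ and mean
\begin{equation*}
2\tr A^{-1}\ge\frac{2p^2}{\tr A}=\frac{2p^2}{\sum_{i,j}X_{ij}^2+p^2}\pto\frac{2\kappa}{1+\kappa}>\kappa .
\end{equation*}
By the triangle inequality, \eqref{Eq:Swap} and Chebyshev's inequality,
\begin{equation*}
2P\bigl(\|\hat\beta-\beta^0\|\ge\sqrt\kappa/2\bigr)\ge P\bigl(\|\Delta\|\ge\sqrt\kappa\bigr)\to1 .
\end{equation*}
Since $P(\|\beta^0\|\le2)\to1$, the average of
$P(\|\hat\beta-b\|\ge\sqrt\kappa/2\,|\,\beta^0=b)$ under the prior conditioned on $\|b\|\le2$ is at
least $1/2-o(1)$. For the last claim choose, for each $n$, a point of this ball at which the
probability is at least its average. \qed

\subsection{Lemma \ref{Lem:LS}: Statement and proof}
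Let $\LS=(X^TX)^{-1}X^TY$ be the least squares estimator. Under (M1)--(M2) it exists almost surely for
all large $n$.

\begin{lemma}
\label{Lem:LS}
If {\rm(M1)--(M2)} hold and $\|\epsilon\|=O_p(\sqrt n)$, then $\|\LS-\beta^0\|_3^3=O_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
Put $m=n-p$ and take $n$ so large that $m>6$. Fix $j$. Let $V\subset\mathbb{R}^n$ be the orthogonal
complement of the columns of $X$ other than the $j$th, so that $\dim V=m+1$, and let $w$ be the
projection of the $j$th column on $V$. The vector $w$ lies in the column space of $X$, and is therefore
orthogonal to the residual $Y-X\LS=\epsilon-X(\LS-\beta^0)$. This gives the partial regression formula
of \cite{frisch1933},
\begin{equation*}
\LS_j-\beta_j^0=w^T\epsilon/\|w\|^2 .
\end{equation*}

Condition on $\epsilon$ and on the other columns. The $j$th column is then normal, with mean in the
span of the other columns and covariance $s^2I$, where $s^2=1/(\Sigma^{-1})_{jj}\ge\lambda$. Take an
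orthonormal basis $v_0,\dots,v_m$ of $V$ in which $v_1,\dots,v_m$ are orthogonal to $\epsilon$. Then
$w=s\sum_{k=0}^m g_kv_k$ with independent standard normal $g_k$, and so
\begin{equation*}
|\LS_j-\beta_j^0|=\frac{|g_0|\,|v_0^T\epsilon|}{s\,(g_0^2+\dots+g_m^2)}
\le\frac{\|\epsilon\|}{\sqrt\lambda}\cdot\frac{|g_0|}{g_1^2+\dots+g_m^2}.
\end{equation*}
We have $E|g_0|^3<2$ and $E\bigl((\chi^2_m)^{-3}\bigr)=1/\{(m-2)(m-4)(m-6)\}$. Taking third moments
and summing over $j$,
\begin{equation*}
E\bigl(\|\LS-\beta^0\|_3^3\,\big|\,\epsilon\bigr)\le
\frac{2p\,\|\epsilon\|^3}{\lambda^{3/2}(m-6)^3}=O_p(n^{-1/2}),
\end{equation*}
because $m/n\to1-\kappa>0$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Main}}
We first derive \eqref{Eq:Sizes} from (M1), (M3), (P1), (P3) and $\phi=o_p(n)$. A log-concave density
has exponentially decaying tails, so $E(\epsilon_1^2|\theta)$ is finite, and its distribution does not
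depend on $n$. Hence $E(\|\epsilon\|^2\,|\,\theta)=O_p(n)$. For the coefficients,
\begin{equation*}
E\bigl(\|\beta^0\|_1\,\big|\,\phi,\delta_1,\delta_2\bigr)\le\phi\delta_1+p\delta_2
=\sqrt{\phi}\;O_p(1)+O_p(n^{1-\xi/2})=o_p(\sqrt n).
\end{equation*}

From here on we use only (M1)--(M2) and \eqref{Eq:Sizes}. Since $\LS$ is a function of the data,
\eqref{Eq:Swap} shows that the bounds on $\|\beta^0\|_1$ in \eqref{Eq:Sizes} and on $\|\LS-\beta^0\|_3$
in Lemma \ref{Lem:LS} hold equally with $\tilde\beta$ in place of $\beta^0$. Thus
\begin{align*}
\|\Delta\|_1&\le\|\tilde\beta\|_1+\|\beta^0\|_1=o_p(n^{1/2}),\\
\|\Delta\|_3&\le\|\LS-\tilde\beta\|_3+\|\LS-\beta^0\|_3=O_p(n^{-1/6}),
\end{align*}
and the Cauchy--Schwarz inequality gives
\begin{equation*}
\|\Delta\|^4\le\|\Delta\|_1\,\|\Delta\|_3^3\pto0 .
\end{equation*}

Finally, $R(\hat\beta^*)\le R(\tilde\beta)$ because $\hat\beta^*$ minimizes $R$, and
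$ER(\tilde\beta)=EL(\|\Delta\|)$ by the conditional independence of $\tilde\beta$ and $\beta^0$. So for
every $\eta>0$,
\begin{equation*}
P\bigl(\|\hat\beta^*-\beta^0\|\ge\eta\bigr)\,\inf_{r\ge\eta}L(r)
\le EL(\|\hat\beta^*-\beta^0\|)\le EL(\|\Delta\|).
\end{equation*}
The right-hand side tends to zero by bounded convergence and the first part of \eqref{Eq:Loss}, and
the infimum is positive by the second part. \qed

\begin{thebibliography}{16}

\bibitem[Armagan et~al.(2013)]{armagan2013}
Artin Armagan, David~B. Dunson, Jaeyong Lee, Waheed~U. Bajwa, and Nate Strawn.
\newblock Posterior consistency in linear models under shrinkage priors.
\newblock \emph{Biometrika}, 100(4):1011--1018, 2013.

\bibitem[Barbier(2019)]{barbier2019}
Jean Barbier.
\newblock Overlap matrix concentration in optimal Bayesian inference.
\newblock \emph{arXiv:1904.02808}, 2019.

\bibitem[Castillo et~al.(2015)]{castillo2015}
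Isma\"el Castillo, Johannes Schmidt-Hieber, and Aad van~der Vaart.
\newblock Bayesian linear regression with sparse priors.
\newblock \emph{Annals of Statistics}, 43(5):1986--2018, 2015.

\bibitem[Chae et~al.(2016)]{chae2016}
Minwoo Chae, Lizhen Lin, and David~B. Dunson.
\newblock Bayesian sparse linear regression with unknown symmetric error.
\newblock \emph{arXiv:1608.02143}, 2016.

\bibitem[Donoho and Johnstone(1994)]{donoho1994}
David~L. Donoho and Iain~M. Johnstone.
\newblock Minimax risk over $\ell_p$-balls for $\ell_q$-error.
\newblock \emph{Probability Theory and Related Fields}, 99:277--303, 1994.

\bibitem[Donoho and Montanari(2013)]{donoho2013}
David~L. Donoho and Andrea Montanari.
\newblock High dimensional robust M-estimation: asymptotic variance via approximate message passing.
\newblock \emph{arXiv:1310.7320}, 2013.

\bibitem[Doob(1949)]{doob1949}
Joseph~L. Doob.
\newblock Application of the theory of martingales.
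\newblock In \emph{Le Calcul des Probabilit\'es et ses Applications}, pages 23--27. CNRS, Paris, 1949.

\bibitem[El~Karoui et~al.(2013)]{elkaroui2013}
Noureddine El~Karoui, Derek Bean, Peter~J. Bickel, Chinghway Lim, and Bin Yu.
\newblock On robust regression with high-dimensional predictors.
\newblock \emph{Proceedings of the National Academy of Sciences}, 110(36):14557--14562, 2013.

\bibitem[Frisch and Waugh(1933)]{frisch1933}
Ragnar Frisch and Frederick~V. Waugh.
\newblock Partial time regressions as compared with individual trends.
\newblock \emph{Econometrica}, 1(4):387--401, 1933.

\bibitem[George and McCulloch(1993)]{george1993}
Edward~I. George and Robert~E. McCulloch.
\newblock Variable selection via Gibbs sampling.
\newblock \emph{Journal of the American Statistical Association}, 88(423):881--889, 1993.

\bibitem[Huber(1973)]{huber1973}
Peter~J. Huber.
\newblock Robust regression: asymptotics, conjectures and Monte Carlo.
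\newblock \emph{Annals of Statistics}, 1(5):799--821, 1973.

\bibitem[Jalal et~al.(2021)]{jalal2021}
Ajil Jalal, Marius Arvinte, Giannis Daras, Eric Price, Alexandros~G. Dimakis, and Jonathan~I. Tamir.
\newblock Robust compressed sensing MRI with deep generative priors.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2108.01368.

\bibitem[Kumar et~al.(2025)]{kumar2025}
Syamantak Kumar, Purnamrita Sarkar, Kevin Tian, and Yusong Zhu.
\newblock Spike-and-slab posterior sampling in high dimensions.
\newblock \emph{arXiv:2503.02798}, 2025.

\bibitem[Nevo and Ritov(2016)]{nevo2016}
Daniel Nevo and Ya'acov Ritov.
\newblock On Bayesian robust regression with diverging number of predictors.
\newblock \emph{Electronic Journal of Statistics}, 10(2):3045--3062, 2016.
\newblock Statements are cited from arXiv:1507.02074.

\bibitem[Ritov(2025)]{ritov2025}
Ya'acov Ritov.
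\newblock From Thomas Bayes to big data: on the feasibility of being a subjective Bayesian.
\newblock \emph{arXiv:2508.01642}, 2025.

\bibitem[Ritov et~al.(2014)]{ritov2014}
Ya'acov Ritov, Peter~J. Bickel, Anthony~C. Gamst, and Bas J.~K. Kleijn.
\newblock The Bayesian analysis of complex, high-dimensional models: can it be CODA?
\newblock \emph{Statistical Science}, 29(4):619--639, 2014.

\end{thebibliography}

\end{document}
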